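# Belief propagation reaches the Kesten–Stigum threshold from a small random start: Detection guarantees for any number of communities and for misspecified models

Claude

*Autonomous unpublished manuscript*

## Abstract

Decelle, Krzakala, Moore and Zdeborová predicted that belief propagation (BP), started near its uninformative fixed point, detects communities in the sparse stochastic block model whenever the Kesten–Stigum condition holds. Linearized and spectral substitutes are known to reach this threshold, but published guarantees for BP itself assume an informative start. We prove the prediction for synchronous BP with a polynomially small random initialization. The result covers any number of communities, unequal sizes, and general connectivity matrices with equal expected degrees, including planted coloring. BP need not know the model: a single two-label recursion, depending only on the average degree, works everywhere above the threshold. We also determine the joint law of labels and beliefs in the nonlinear regime. It follows a solution of density evolution selected by one finite-dimensional Gaussian vector. The proof has three phases: (I) a *spectral phase*, in which the messages align with the informative non-backtracking eigenvectors; (II) a *growth phase*, in which small sets of large messages cannot disturb this alignment; and (III) a *saturation phase*, in which the iterates track a recursion on a tree.

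## 1 Introduction

Belief propagation is a standard method for inference in sparse graphical models, and the stochastic block model is one of its main test cases. Decelle et al. [6] used BP to predict when communities can be detected efficiently. Let $d$ be the average degree and $\theta$ the second largest absolute eigenvalue of the label transition matrix. They predicted that a random perturbation of the uninformative fixed point grows into an informative estimate when $d\theta^2>1$, and dies out when $d\theta^2<1$. This is the Kesten–Stigum threshold.

Rigorous work has taken two routes. The first replaces BP by a linear algorithm based on non-backtracking or self-avoiding walks [2, 3, 11, 13]. The second keeps the nonlinear updates but starts them from an estimate that is already correlated with the communities [4, 7, 12, 16]. Neither route analyzes the algorithm behind the prediction. From a random start, BP runs for so long that its messages travel around the cycles of the graph, and the usual approximation by a tree fails. We therefore ask:

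> *Does belief propagation itself, started with no information, detect communities down to the Kesten–Stigum threshold in a general block model?*

General models present a particular obstacle. With two symmetric labels, the BP update is steepest at the uninformative point, so its linearization bounds the growth of every perturbation. With three labels this is already false. A small set of large messages could then conceivably reinforce itself and outgrow the signal. We show that this does not happen, and obtain the following answer.

> *Above the threshold, BP from a small random start produces informative beliefs of constant size after $O(\log n)$ iterations, for any number of communities.*

The main step is a stability estimate for the nonlinear iteration. Amplification beyond the linear rate occurs only where two large disturbances meet, and a sparse random graph has few such meeting points. The argument never uses that BP is run with the correct parameters, so it also covers misspecified models, including a wrong number of communities.

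Our results concern detection and the trajectory up to any fixed number of iterations after the beliefs become macroscopic. We do not prove that BP converges, or that it attains the optimal accuracy.

## 2 Community detection via belief propagation

Fix $q\ge2$, $d>1$, a positive probability vector $\pi$ on $[q]$, and an irreducible aperiodic stochastic matrix $T$ that is reversible with respect to $\pi$. Draw labels $\sigma_1,\dots,\sigma_n$ independently from $\pi$. Join each pair $u,v$ independently with probability $W_{\sigma_u\sigma_v}/n$, where $W_{aa'}=dT_{aa'}/\pi_{a'}$, and call the graph $G$. Every community has expected degree $d$. This is the standard assumption, since otherwise degrees alone detect communities.

The algorithm uses a *working model*: a positive probability vector $\hat\pi$ on $\hat q\ge2$ labels and a $\hat\pi$-reversible stochastic matrix $\hat T$. Put $\hat W_{aa'}=d\hat T_{aa'}/\hat\pi_{a'}$. The BP equations of [6], applied synchronously, are

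$$
\psi^{t+1}_{u\to v}(a)\ \propto\ \hat\pi_a\,e^{-h^t(a)}\prod_{w\in\partial u\setminus v}(\hat W\psi^t_{w\to u})(a),
\qquad h^t=\frac1n\sum_{w=1}^n\hat W\psi^t_w. \tag{1}
$$

The belief $\psi_u^{t+1}$ is given by the same formula with the product over all neighbors of $u$. The field $h^t$ accounts for the non-edges.

We work in logarithmic coordinates. Let $H\subset\mathbb R^{\hat q}$ be the vectors of $\hat\pi$-mean zero, let $|\cdot|$ be the $L^2(\hat\pi)$ norm, and let $\Pi$ be the orthogonal projection onto $H$. For $x\in H$ set

$$
r(x)=\frac{e^x}{\sum_a\hat\pi_ae^{x(a)}},\qquad f(x)=\Pi\log(\hat Te^x),\qquad g(x)=\hat Tr(x)-1 .
$$

Let $I$ consist of the directed edges and the vertices of $G$, and write $\psi_i=\hat\pi\,r(x_i)$ entrywise for $i\in I$. Define

$$
(Ax)_{u\to v}=\sum_{w\in\partial u\setminus v}x_{w\to u},\qquad (Ax)_u=\sum_{w\in\partial u}x_{w\to u}.
$$

Then (1) becomes

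$$
x^{t+1}=\Phi(x^t),\qquad \Phi(x)_i=(Af(x))_i-\frac dn\sum_{u=1}^n g(x_u). \tag{2}
$$

The uninformative fixed point is $x=0$. We take the $x_i^0$ to be independent standard Gaussian vectors in $H$ multiplied by $\alpha=n^{-\nu}$, where $\nu$ is a constant.

## 3 Main results

We need two definitions. The first records how fast signal and noise grow.

**Definition 3.1 (growth rates).** Let $\theta$ and $\hat\theta$ be the operator norms of $T$ and $\hat T$ on mean-zero functions. Set

$$
\lambda=d\theta\hat\theta,\qquad \beta=\max\{1,\sqrt d\,\hat\theta\}.
$$

Our positive results assume

$$
d\theta^2>1,\qquad \lambda>1,\qquad \nu>\nu_0:=\frac{\log\lambda}{2\log(\lambda/\beta)}. \tag{3}
$$

The first two conditions imply $\beta<\lambda$.

**Definition 3.2 (density evolution).** Consider the Galton–Watson tree with Poisson$(d)$ offspring. Its root label $\sigma$ has law $\pi$, and labels pass to children through $T$. For an $H$-valued function $Y$ of the labeled tree, let

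$$
\mathcal BY=\sum_{v\text{ child of the root}}f(Y_v)-d\,\mathbb Eg(Y),
$$

where $Y_v$ is $Y$ evaluated on the subtree at $v$. Identify $m:[q]\to H$ with the variable $m(\sigma)$, and set $|m|^2=\mathbb E|m(\sigma)|^2$. The operator

$$
(\mathcal Lm)(a)=d\sum_{a'}(T_{aa'}-\pi_{a'})\,\hat Tm(a')
$$

is self-adjoint with norm $\lambda$. Let $\mathcal E$ be the sum of its eigenspaces for $\pm\lambda$. For $m\in\mathcal E$ define

$$
Y(m)=\lim_{t\to\infty}\mathcal B^t(\mathcal L^{-t}m). \tag{4}
$$

Lemma 8.3 shows that the limit exists under (3). It satisfies $\mathcal BY(m)=Y(\mathcal Lm)$.

### 3.1 General case

The first theorem describes the trajectory.

**Theorem 3.3.** Assume (3). There is a standard Gaussian vector $Z=Z_n$ in $\mathcal E$, independent of the graph and its labels, with the following property. Put

$$
m_t=\frac{\alpha}{\sqrt{n(d\theta^2-1)}}\,\mathcal L^tZ .
$$

For every fixed $R$ and every bounded Lipschitz $\varphi:[q]\times H\to\mathbb R$,

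$$
\max_{t\ge0:\ |m_t|\le R}\ \Big|\frac1n\sum_{u=1}^n\varphi(\sigma_u,x_u^t)-\mathbb E\,\varphi\big(\sigma,Y(m_t)\big)\Big|\longrightarrow0
$$

in probability. The expectation is over the tree only.

The constant $R$ is arbitrary, so the theorem includes the regime in which the updates are far from linear.

To state the detection guarantee, let $n_a$ be the size of community $a$. Let $\bar r_a^t$ and $\bar r^t$ be the averages of $r(x_u^t)$ over that community and over all vertices. Define

$$
S_t=\frac1n\sum_u|r(x^t_u)-1|^2,\qquad S_t^{\rm com}=\sum_a\frac{n_a}n\,|\bar r^t_a-\bar r^t|^2 .
$$

Thus $S_t$ is the mean chi-square divergence of the beliefs from the prior, which the algorithm can compute. The quantity $S_t^{\rm com}$ is the part of it explained by the communities.

**Theorem 3.4.** Assume (3), fix a sufficiently small $\varepsilon>0$, and let $\tau=\min\{t:S_t\ge\varepsilon^2\}$.

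1. We have $\tau=\log_\lambda(\sqrt n/\alpha)+O_{\mathbb P}(1)$.
2. With probability tending to one,
$$
S_\tau^{\rm com}\ge\Big(1-\frac1{d\theta^2}-C\varepsilon\Big)S_\tau ,
$$
where $C$ depends only on the two models.
3. Suppose $T$ and $\hat T$ are invertible. For every fixed $j\ge0$ there is $c_j>0$ such that, with probability tending to one, the empirical laws of $x_u^{\tau+j}$ in some two communities are at bounded-Lipschitz distance at least $c_j$.

Draw a label for each vertex from its belief at time $\tau$. By part 2, some label has frequencies in two communities that differ by a positive constant. This is detection in the sense of [2].

**Interpretation.** The random start has a component of order $\alpha/\sqrt n$ in the informative directions, and each iteration multiplies it by $\lambda$. The remainder starts at size $\alpha$ and grows at rate at most $\beta$. Since $\beta<\lambda$, a small enough start lets the signal overtake the noise before either saturates. The only trace of the initialization that survives is $Z$. The total cost is $O(n\log n)$ arithmetic operations.

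### 3.2 Special case: the true model

**Theorem 3.5.** Run BP with $(\hat\pi,\hat T)=(\pi,T)$ and any $\nu>1$.

1. If $d\theta^2>1$, the conclusions of Theorems 3.3 and 3.4 hold.
2. If $d\theta^2<1$, then with probability tending to one, $\sup_{t,i}|x_i^t|=o(1)$ and $x^t\to0$ as $t\to\infty$.

Zero entries in $T$ are allowed. For planted $q$-coloring with $q\ge3$, the threshold is $d=(q-1)^2$.

### 3.3 Special case: only the average degree is known

Take two symmetric working labels with $\hat\theta=d^{-1/2}$. In scalar form, (2) reads

$$
x^{t+1}_{u\to v}=\sum_{w\in\partial u\setminus v}\operatorname{artanh}\Big(\frac{\tanh x^t_{w\to u}}{\sqrt d}\Big)-\frac{\sqrt d}n\sum_w\tanh x_w^t. \tag{5}
$$

**Corollary 3.6.** For any $\nu>1/2$, the conclusions of Theorems 3.3 and 3.4 hold for (5) in every model of Section 2 with $d\theta^2>1$.

## 4 Related work

**Linearized algorithms.** Krzakala et al. [8] observed that the linearization of BP is governed by the non-backtracking matrix. The threshold was reached for two communities in [11, 13] and for general models by Abbe and Sandon [2]; see the survey [1]. Bordenave, Lelarge and Massoulié [3] determined the non-backtracking spectrum, and Stephan and Massoulié [14] extended their analysis. The estimates of [3] are the main external input to our proof. Liu, Mohanty and Raghavendra [10] study spectral tests in more general models where the uninformative fixed point is unstable.

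**BP from an informative start.** Mossel, Neeman and Sly [12] use BP to improve a preliminary partition, and note that the behavior of randomly started BP is conjectural. Yu and Polyanskiy [16] prove that this two-stage approach is optimal for two symmetric communities at every signal strength. Chin and Sly [4] treat general models at strong signal. Recently, Hopkins et al. [7] obtained the optimal two-community overlap by initializing BP from the second non-backtracking eigenvector. These works give stronger accuracy guarantees than ours, but rely on a separate algorithm for the start.

**Small random initialization.** The closest predecessor is the work of Coja-Oghlan, Mossel and Vilenchik [5]. They show that BP from a tiny perturbation emulates a spectral algorithm on a class of regular 3-colorable graphs with a strong spectral gap. Our graphs are irregular and may be arbitrarily close to the threshold. Stöger and Soltanolkotabi [15] compare gradient descent from a small random start with a power iteration by summing the propagated nonlinear errors. We use that technique in Proposition 7.3. For dense $\mathbb Z_2$ synchronization, Li, Fan and Wei [9] analyze randomly initialized approximate message passing.

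**Unknown parameters.** The choice $\hat\theta=d^{-1/2}$ is due to Zhang and Moore [17], who proposed it for a modularity-based variant of BP on the basis of a stability calculation.

## 5 Overview and key ideas of the proof

### 5.1 Decomposition of an error into flat and sparse parts

Spectral estimates control errors in mean square. Such an error can still be large on a few edges, where linearization fails. The nonlinearity can also amplify. For three symmetric labels with second eigenvalue $\hat\theta\in(0,1)$ and $x=s(2,-1,-1)$,

$$
f(x)=\hat\theta\big(1+\tfrac12(1-\hat\theta)s+O(s^2)\big)x .
$$

We therefore split each error into a *flat* part, whose entries are all tiny, and a *sparse* part. Over a block of $\ell$ iterations, with $\ell$ a small multiple of $\log n$, the two parts evolve almost additively. The flat part evolves linearly.

For the sparse part, we measure each message by its chi-square distance from the prior. A single disturbance, however large, contracts by $\hat\theta$ along each edge. Additional growth requires two disturbances to meet. We show that there are at most polylogarithmically many meeting points per large message. Consequently the sparse part grows at rate at most $\beta$.

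### 5.2 The three phases

In Phase I all messages are tiny, and BP is a perturbed power iteration. In Phase II the stability estimate above preserves alignment until the messages have size $n^{-c}$ for a small $c$. The remaining iterations then see only tree-like neighborhoods of most vertices.

In Phase III we compare BP with a reference trajectory started from the true labels, which is used only in the analysis. We apply the stability estimate again with much shorter blocks. This leaves so few iterations that a crude Lipschitz bound finishes the proof.

## 6 Preliminaries

### 6.1 Notation

For $x$ indexed by $I$, let

$$
\|x\|^2=\frac1n\sum_i|x_i|^2,\qquad \|x\|_\infty=\max_i|x_i|,\qquad [x]_i=\min\{|x_i|,1\},\qquad \rho(x)=\big\|[x]\big\|.
$$

The function $\rho$ satisfies the triangle inequality. Inequalities between vectors are entrywise.

We write $X\prec X'$ if, for every $\epsilon>0$, with probability tending to one, $X\le n^\epsilon X'$ simultaneously for all values of the free variables. Constants $C$ depend only on the two models. A *block length* is an even integer $\ell\sim\kappa\log n$, where $\kappa>0$ is any sufficiently small constant. Exponents $c>0$ may depend on $\kappa$ and $\nu$ and may change between lines. We fix $c_0=1/30$.

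Let $\phi_1=1,\phi_2,\dots,\phi_q$ be eigenvectors of $dT$, orthonormal in $L^2(\pi)$, with eigenvalues $\mu_1=d,\mu_2,\dots,\mu_q$. Let $K=\{k:\mu_k^2>d\}$. The *sender* $o(i)$ of the index $u\to v$, or of the index $u$, is the vertex $u$. Define

$$
(\chi_k)_i=\phi_k(\sigma_{o(i)}),\qquad \Lambda_kx=\frac1n\sum_u\phi_k(\sigma_u)x_u .
$$

The derivative of $\Phi$ at zero is $M=\hat T\otimes L$, where $L=A-d\chi_1\Lambda_1$.

### 6.2 Properties of the update maps

The maps $f$ and $g$ vanish at zero and have derivative $\hat T$ there. They are built from log-sum-exp and softmax functions, so their first and second derivatives are bounded. The map $g$ is also bounded. Write $\operatorname{osc}x=\max_ax(a)-\min_ax(a)$. Since $\hat T$ is nonnegative,

$$
\operatorname{osc}(f(x)-f(y))\le\operatorname{osc}(x-y). \tag{6}
$$

Let $N(x)=|r(x)-1|$. This function is bounded and Lipschitz. The map $r$ has the inverse $\Pi\log$, which is smooth near $1$, and $r(f(x))=\hat Tr(x)$. Hence

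$$
C^{-1}\min\{|x|,1\}\le N(x)\le C\min\{|x|,1\},\qquad N(f(x))\le\hat\theta N(x). \tag{7}
$$

### 6.3 Properties of the random graph

Let $B$ be the restriction of $A$ to directed edges. This is the non-backtracking matrix.

**Theorem 6.1 ([3]).** There is $\kappa_0>0$ such that each of the following holds with probability tending to one.

1. For all $j\le\kappa_0\log n$, at most $(\log n)^2d^j$ non-backtracking walks of length $j$ start at any vertex.
2. Fix $0<\kappa<\kappa_0$ and $j\sim\kappa\log n$. If $\sum_{u\to v}(B^j\chi_k)_{v\to u}\,x_{u\to v}=0$ for all $k\in K$, then $\|B^jx\|\le(\log n)^{O(1)}d^{j/2}\|x\|$.

Part 1 combines the neighborhood growth and tangle-freeness bounds in Section 9 of [3]. Part 2 combines Propositions 19 and 20 there. The latter imposes orthogonality for all $k$. The former shows that these directions are nearly orthogonal and that those with $k\notin K$ obey the same norm bound. See also [14].

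By part 1, all row and column sums of $A^j$ are $\prec d^j$. The next four lemmas are proved in Appendix A. We decrease $\kappa_0$ when necessary.

**Lemma 6.2.** Let $F$ be a function of the labeled ball of radius at most $\frac18\log_dn$ around a vertex. Suppose $\mathbb EF^2\le Q^2$ on the tree of Definition 3.2. With probability $1-O(n^{-1/12})$, either $\max_u|F(G,u)|>Q$ or

$$
\Big|\frac1n\sum_uF(G,u)-\mathbb EF\Big|\le2Qn^{-1/24}.
$$

**Lemma 6.3.** With probability tending to one, for all $j\le\kappa_0\log n$ and all $k,k'$,

$$
\Lambda_kA^j\chi_{k'}=\delta_{kk'}\mu_k^j+O(n^{-c_0}),\qquad \|A^{j+1}\chi_k-\mu_kA^j\chi_k\|\le Cd^{j/2}, \tag{8}
$$

$$
\frac1n\sum_{u\to v}(A^j\chi_k)_{u\to v}(A^j\chi_{k'})_{u\to v}=\delta_{kk'}\sum_{i=0}^jd^{i+1}\mu_k^{2(j-i)}+O(n^{-c_0}). \tag{9}
$$

From now on, $D\ge d$ is a sufficiently large constant depending only on the two models. The next lemma counts meeting points.

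**Lemma 6.4.** Let $\ell$ be a block length. With probability tending to one, the following holds for every vertex set $X$ with $4\ell|X|\le nD^{-\ell}$. At most $4\ell|X|$ vertices lie on non-backtracking walks of length at most $2\ell$ that have both ends in $X$.

The last lemma collects crude bounds for the iteration.

**Lemma 6.5.** Uniformly over $t\le\kappa_0\log n$ and $x,y,z\in H^I$, we have $\|L^t\|\prec D^t$ and

$$
\rho(\Phi^tx-\Phi^ty)\prec D^t\rho(x-y), \tag{10}
$$

$$
\rho\big(\Phi^t(z+x)-\Phi^tz-\Phi^tx\big)\prec D^t\|z\|_\infty\,\rho(x), \tag{11}
$$

$$
\|\Phi^tz-M^tz\|\prec D^t\|z\|_\infty\|z\|. \tag{12}
$$

Moreover, every sequence $y^0,\dots,y^t$ satisfies

$$
\rho(y^t-\Phi^ty^0)\prec D^t\max_{j<t}\rho(y^{j+1}-\Phi y^j). \tag{13}
$$

## 7 Analysis of the spectral phase

We first show that the field removes the Perron eigenvalue of $A$ and leaves the informative eigenvalues in place. The two lemmas of this section are proved in Appendix B. For a block length $\ell$ and $k\in K$, define the vector $u_k=\mu_k^{-\ell}A^\ell\chi_k$ and the functional $v_k=\mu_k^{-\ell}\Lambda_kA^\ell$.

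**Lemma 7.1.** With probability tending to one, $u_k$ and $v_k$ have norm at most $C$, and both $v_ku_{k'}$ and $v_k\chi_{k'}$ equal $\delta_{kk'}+O(n^{-c_0})$. Furthermore,

$$
\Big\|A^\ell-\sum_{k\in K}\mu_k^\ell u_kv_k\Big\|\prec d^{\ell/2},\qquad
\Big\|L^\ell-\sum_{k\in K\setminus\{1\}}\mu_k^\ell u_kv_k\Big\|\prec d^{\ell/2}. \tag{14}
$$

Assume (3) for the rest of this section and in Section 8. Fix $\gamma<\lambda$ larger than $\beta$ and larger than the modulus of every eigenvalue of $\mathcal L$ other than $\pm\lambda$.

The space $\mathcal E$ has an orthonormal basis of products $\phi_k\hat\phi$. Here $|\mu_k|=d\theta$, and $\hat\phi\in H$ runs over orthonormal eigenvectors of $\hat T$ with eigenvalue $\pm\hat\theta$. Define linear maps $\chi,U:\mathcal E\to H^I$ and $V:H^I\to\mathcal E$ by

$$
(\chi m)_i=m(\sigma_{o(i)}),\qquad U(\phi_k\hat\phi)=u_k\hat\phi,\qquad Vx=\sum_{k,\hat\phi}v_k\big(\langle x,\hat\phi\rangle\big)\,\phi_k\hat\phi .
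$$

Since $\ell$ is even, Lemma 7.1 gives

$$
\|M^\ell-\lambda^\ell UV\|\prec\gamma^\ell,\qquad VU=\mathrm{Id}+O(n^{-c_0}),\qquad V\chi=\mathrm{Id}+O(n^{-c_0}). \tag{15}
$$

Because the block length can be an arbitrarily small multiple of $\log n$, we also obtain bounds at intermediate times.

**Lemma 7.2.**

1. For $t=O(\log n)$, we have $\|M^t\|\prec\lambda^t$, and the Hilbert–Schmidt norm satisfies $\|M^t\|_{\rm HS}\prec\lambda^t+\sqrt n\,\beta^t$.
2. If $b$ has at most $nd^{-2\ell}$ nonzero entries and $j\le\ell$, then $\|A^jb\|\prec d^{j/2}\|b\|$.

We can now state the main result of this section. Put $s_t=\alpha\lambda^t/\sqrt n$.

**Proposition 7.3.** There are a standard Gaussian vector $Z$ in $\mathcal E$, independent of the labeled graph, and a multiple $t_1$ of $\ell$ with $s_{t_1}\le n^{-1/2}$, such that the following holds. With $m_t$ as in Theorem 3.3,

$$
\max_{t\le t_1}\|x^t\|\prec n^{-1/2},\qquad \|x^{t_1}-Um_{t_1}\|\prec n^{-c}s_{t_1}.
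$$

*Proof.* Reversing walks gives

$$
\Lambda_kA^{j+1}x=\frac1n\sum_{u\to v}(A^j\chi_k)_{v\to u}\,x_{u\to v}. \tag{16}
$$

Given the labeled graph, $Vx^0$ is a centered Gaussian vector. By (9) and (16), its covariance is

$$
\Sigma=\frac{\alpha^2}n\Big(\sum_{i=1}^\ell(d\theta^2)^{-i}\,\mathrm{Id}+O(n^{-c_0})\Big)=\frac{\alpha^2}{n(d\theta^2-1)}\big(\mathrm{Id}+O(n^{-c})\big).
$$

Set $Z=\Sigma^{-1/2}Vx^0$, using a fresh Gaussian vector if $\Sigma$ is singular. Then $Z$ is standard Gaussian and independent of the labeled graph, and $|Vx^0-m_0|\prec n^{-c}s_0$.

Since $\nu>\nu_0$ and $\kappa$ is small, we can choose a multiple $t_1$ of $\ell$ with $\lambda^{t_1}=n^{\nu'+o(1)}$ for some $\nu'\in(\nu_0,\nu)$. Then

$$
\alpha\lambda^{t_1}\le n^{-c},\qquad \sqrt n\,\beta^{t_1}\le n^{-c}\lambda^{t_1}. \tag{17}
$$

Consider the linear iterates $\tilde x^t=M^tx^0$ for $t\le t_1$. Lemma 7.2 and Gaussian tail bounds give

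$$
\|\tilde x^t\|\prec s_t+\alpha\beta^t\prec n^{-1/2-c},\qquad \|\tilde x^t\|_\infty\prec\alpha\lambda^t=\sqrt n\,s_t .
$$

We have $x^t-\tilde x^t=\sum_{j<t}M^{t-1-j}(\Phi x^j-Mx^j)$. Thus (12) yields

$$
\|x^t-\tilde x^t\|\prec\sum_{j<t}\lambda^{t-j}\|x^j\|_\infty\|x^j\|.
$$

Suppose $\|x^j-\tilde x^j\|\le s_j$ for all $j<t$. Since $\|\cdot\|_\infty\le\sqrt n\|\cdot\|$, each $x^j$ then obeys the same two bounds as $\tilde x^j$. The sum is therefore $\prec n^{-c}s_t$. By induction,

$$
\|x^t-\tilde x^t\|\prec n^{-c}s_t\qquad(t\le t_1).
$$

It remains to identify $\tilde x^{t_1}$. The ratio $t_1/\ell$ is bounded, so (15) shows that $M^{t_1}-\lambda^{t_1}UV$ has norm $\prec n^{-c}\lambda^{t_1}$. By (14), this operator is the sum of one of bounded rank and one of norm $\prec\beta^{t_1}$. Together with (17), this shows that its Hilbert–Schmidt norm is also $\prec n^{-c}\lambda^{t_1}$. Hence

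$$
\|\tilde x^{t_1}-\lambda^{t_1}UVx^0\|\prec n^{-c}s_{t_1}.
$$

Finally, $m_{t_1}=\lambda^{t_1}m_0$ because $t_1$ is even. ∎

## 8 Analysis of the growth and saturation phases

The first lemma bounds the nonlinear evolution of a sparse vector. Its entries may be arbitrarily large and may depend on the graph.

**Lemma 8.1.** Uniformly over $b\in H^I$ with at most $nD^{-4\ell}$ nonzero entries,

$$
\rho(\Phi^\ell b)\prec\beta^\ell\rho(b).
$$

*Proof.* We first omit the field. For $t\le\ell$ define

$$
y^0=b,\qquad y^{t+1}=Af(y^t),\qquad w^t=(\hat\theta A)^t[b].
$$

All these vectors are supported on the indices reachable from the support of $b$ in at most $\ell$ steps. There are $\prec nD^{-3\ell}$ such indices, so Lemma 7.2(2) applies to every vector supported on them. In particular, $\|w^t\|\prec\beta^t\rho(b)$.

The *children* of a pair $(i,t)$ are the pairs $(i',t-1)$ with $A_{ii'}=1$. Call $(i,t)$ *large* if $w_i^t>\ell^{-2}$. Call it *clean* if neither it nor any of its descendants is large. For large $n$,

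$$
|y|\le3\ell^{-2}\quad\Longrightarrow\quad|f(y)|\le(1+1/\ell)\,\hat\theta\,|y|.
$$

Induction on $t$ therefore shows that every clean pair satisfies

$$
|y_i^t|\le(1+1/\ell)^tw_i^t\le3w_i^t .
$$

The same calculation shows that, for any pair $(i,t)$, the clean children contribute at most $3w_i^t$ in norm to $y_i^t$.

Let $J_t$ be the set of $i$ such that $(i,t)$ has at least two children that are not clean, with $J_0=\emptyset$. If $i\notin J_t$, apply (7) to the child that is not clean, if there is one, and use that $N$ is Lipschitz for the remaining terms. If $i\in J_t$, use that $N$ is bounded. In both cases we get

$$
N(y^t)\le\hat\theta A\,N(y^{t-1})+C(w^t+\mathbf 1_{J_t}),\qquad N(y^0)\le Cw^0. \tag{18}
$$

Next we count $J_t$. Let $X_t$ be the set of senders of large pairs with time less than $t$. Then $|X_t|\prec nD^{-3\ell}$, and also

$$
|X_t|\le n\ell^4\sum_{j<t}\|w^j\|^2\prec n\beta^{2t}\rho(b)^2 .
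$$

If $i\in J_t$, two non-backtracking walks of length at most $\ell$ lead from $o(i)$ to $X_t$, and their first edges differ. Together they form a non-backtracking walk through $o(i)$ with both ends in $X_t$. Each vertex is the sender of $\prec1$ indices, so Lemma 6.4 gives $|J_t|\prec|X_t|$. That is, $\|\mathbf 1_{J_t}\|\prec\beta^t\rho(b)$.

Iterating (18) and applying Lemma 7.2(2), we obtain

$$
\rho(y^t)\le C\sum_{j\le t}\big\|(\hat\theta A)^{t-j}(w^j+\mathbf 1_{J_j})\big\|\prec\beta^t\rho(b).
$$

Finally we restore the field. By the support bound and Cauchy–Schwarz,

$$
\rho(y^{t+1}-\Phi y^t)\le C\,\Lambda_1[y^t]\prec D^{-3\ell/2}\rho(y^t).
$$

The claim now follows from (13). ∎

This gives the stability estimate. Near a flat configuration, errors grow no faster than the signal.

**Proposition 8.2.** Uniformly over $z,e\in H^I$ with $\|z\|_\infty\le D^{-\ell}$ and $\rho(e)\le D^{-3\ell}$,

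$$
\rho\big(\Phi^\ell(z+e)-\Phi^\ell z\big)\prec\lambda^\ell\rho(e).
$$

*Proof.* Write $e=e'+b$, where $e'$ keeps the entries of norm at most $D^{-\ell}$. Then $\|e'\|\le\rho(e)$, and $b$ has at most $nD^{2\ell}\rho(e)^2\le nD^{-4\ell}$ nonzero entries. Two applications of (11) and one of (12) give

$$
\rho\big(\Phi^\ell(z+e)-\Phi^\ell z\big)\prec\|M^\ell e'\|+\rho(\Phi^\ell b)+\rho(e).
$$

Now use Lemmas 7.2 and 8.1. ∎

We also need moment bounds for density evolution. They are proved in Appendix C.

**Lemma 8.3.** For every sufficiently large even $p$ there are $C_p,\epsilon_p>0$ with the following property. If $m\in\mathcal E$ and $|m|\le\epsilon_p$, then for all $t\ge0$ the variable $Y=\mathcal B^t(\mathcal L^{-t}m)$ satisfies

$$
\|Y\|_{L^p}\le C_p|m|,\qquad\big|\mathbb E[Y\mid\sigma]-m\big|\le C_p|m|^2,\qquad \mathbb E|Y|^2\le\frac{d\theta^2}{d\theta^2-1}|m|^2+C_p|m|^3 .
$$

Moreover, the limit (4) exists in $L^2$, uniformly on bounded subsets of $\mathcal E$, and is continuous in $m$.

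We can now follow the iterates through the last two phases. We work on the event $1/\log n\le|Z|\le\log n$, whose probability tends to one. On this event $|m_t|$ and $s_t$ agree up to a factor $O(\log n)$.

Let $t_2$ be the largest multiple of $\ell$ with $s_{t_2}\le D^{-4\ell}$, and put $t_3=t_2+\ell$. Let $t_{\rm end}$ be the last time at which $s_t\le\log^2n$. Then $t_1\le t_2$ and $t_{\rm end}-t_2\le C\ell$. For $t\ge t_2$ define a tree recursion and its counterpart on the graph:

$$
Y^t=\mathcal B^{t-t_2}m_{t_2},\qquad \tilde y^{t_2}=\chi m_{t_2},\qquad \tilde y^{t+1}=Af(\tilde y^t)-d\,\mathbb Eg(Y^t).
$$

Given $Z$, the entry $\tilde y_u^t$ is a function of the labeled ball of radius $C\ell$ around $u$. On the tree this function equals $Y^t$. Since $Z$ is independent of the labeled graph, Lemma 6.2 applies conditionally on $Z$.

**Theorem 8.4.** We have

$$
\max_{t\le t_3}\rho(x^t)\prec n^{-c},\qquad \max_{t_3\le t\le t_{\rm end}}\rho(x^t-\tilde y^t)\prec n^{-c}.
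$$

*Proof.* **Phase II.** Let $t\in[t_1,t_2]$ be a multiple of $\ell$, and let $z$ be $Um_t$ or $\chi m_t$. Then $\|z\|\prec s_t$ and $\|z\|_\infty\prec d^\ell s_t\le D^{-3\ell}$. By (12) and (15),

$$
\|\Phi^\ell z-Um_{t+\ell}\|\prec\gamma^\ell s_t=(\gamma/\lambda)^\ell s_{t+\ell}. \tag{19}
$$

If $\rho(x^t-Um_t)\le s_t$, Proposition 8.2 now gives

$$
\frac{\rho(x^{t+\ell}-Um_{t+\ell})}{s_{t+\ell}}\prec\frac{\rho(x^t-Um_t)}{s_t}+(\gamma/\lambda)^\ell .
$$

The number of blocks is bounded. Starting from Proposition 7.3, we get $\rho(x^t-Um_t)\prec n^{-c}s_t$ at every multiple of $\ell$ in $[t_1,t_3]$. Applying (10) within each block proves the first claim.

Let $y^t=\Phi^{t-t_2}(\chi m_{t_2})$ be the reference trajectory, and put $\delta_t=\rho(x^t-y^t)$. By (19), there is $c_1\in(0,c_0/4]$ such that

$$
\delta_{t_3}\prec n^{-c_1}s_{t_3}. \tag{20}
$$

**Phase III.** Apply Lemma 6.2 to the coordinates of $g(\tilde y_u^t)$. This gives $\rho(\tilde y^{t+1}-\Phi\tilde y^t)\prec n^{-c_0}$. For small $\kappa$, (13) then yields

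$$
\rho(y^t-\tilde y^t)\prec D^{C\ell}n^{-c_0}\le n^{-c_0/2}\qquad(t_2\le t\le t_{\rm end}). \tag{21}
$$

We also take $\kappa$ so small that $D^{4\ell}\le n^{c_0/4}$. Then $n^{-c_0/2}\le n^{-c_1}s_{t_3}$.

With $\kappa$ and $c_1$ fixed, choose a second block length $\ell'\sim\kappa'\log n$, where $\kappa'$ is much smaller than $\kappa$. Consider a time $t\ge t_3$ with $s_t\le D^{-4\ell'}$. Lemma 8.3, with $p$ large in terms of $\kappa'$, gives

$$
\mathbb P\big(|Y^t|>D^{-\ell'}\big)\le 1/n .
$$

Obtain $z^t$ from $\tilde y^t$ by setting to zero all entries of norm greater than $D^{-\ell'}$. Apply Lemma 6.2 to the number of such entries among a vertex and its incoming edges. It shows that $\prec n^{1-c_0}$ entries are changed. With (21), this gives $\rho(y^t-z^t)\prec n^{-c_0/2}$.

Suppose $\delta_t\le s_t$. Apply Proposition 8.2 with block length $\ell'$ at the point $z^t$, once to $x^t$ and once to $y^t$. We obtain

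$$
\delta_{t+\ell'}\prec\lambda^{\ell'}\big(\delta_t+n^{-c_0/2}\big).
$$

Let $t_4$ be the first time in $t_3+\ell'\mathbb N$ with $s_{t_4}>D^{-4\ell'}$. The number of blocks is again bounded. Hence (20) propagates, and $\delta_t\prec n^{-c_1}s_t\le n^{-c_1}$ at all block endpoints up to $t_4$.

At most $C\ell'$ iterations remain after $t_4$. By (10),

$$
\max_{t_3\le t\le t_{\rm end}}\delta_t\prec D^{C\ell'}n^{-c_1}.
$$

For small $\kappa'$ the right side is at most $n^{-c_1/2}$. Together with (21), this proves the second claim. ∎

## 9 Proof of the main results

### 9.1 Proof of Theorem 3.3

For $t\le t_3$, both $\rho(x^t)$ and $\|Y(m_t)\|_{L^2}$ tend to zero uniformly, by Theorem 8.4 and Lemma 8.3. Both terms in the theorem are then $\mathbb E\varphi(\sigma,0)+o(1)$.

Every later time with $|m_t|\le R$ is at most $t_{\rm end}$. Theorem 8.4 and Lemma 6.2 give, uniformly over these times,

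$$
\frac1n\sum_u\varphi(\sigma_u,x_u^t)=\frac1n\sum_u\varphi(\sigma_u,\tilde y_u^t)+o(1)=\mathbb E\varphi(\sigma,Y^t)+o(1).
$$

Here $Y^t=\mathcal B^j(\mathcal L^{-j}m_t)$ with $j=t-t_2\ge\ell$. The uniform convergence in Lemma 8.3 lets us replace $Y^t$ by $Y(m_t)$. ∎

### 9.2 Proof of Theorem 3.4

Let $S(m)=\mathbb E\,N(Y(m))^2$, and let $S^{\rm com}(m)$ be the total variance of $\mathbb E[r(Y(m))\mid\sigma]$. We have $r(y)=1+y+O(|y|^2)$, and elements of $\mathcal E$ have mean zero. For small $|m|$, Lemma 8.3 therefore gives

$$
|m|^2-C|m|^3\le S^{\rm com}(m)\le S(m)\le\frac{d\theta^2}{d\theta^2-1}|m|^2+C|m|^3. \tag{22}
$$

By Theorem 3.3, $S_t=S(m_t)+o(1)$ and $S^{\rm com}_t=S^{\rm com}(m_t)+o(1)$, uniformly while $|m_t|\le1$.

Since $|m_{t+1}|=\lambda|m_t|$, there is a time with $2\varepsilon<|m_t|\le2\lambda\varepsilon$. At that time $S_t\ge\varepsilon^2$. Combining this with the upper bound in (22), we find

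$$
\varepsilon/C\le|m_\tau|\le2\lambda\varepsilon .
$$

This proves part 1, because $\log|Z|$ is tight. Part 2 follows from (22).

For part 3, we claim that $Y(m)$ is not independent of $\sigma$ for any $m\ne0$. For small $m$ this follows from (22), so it suffices to pass from $m$ to $\mathcal Lm$.

Let $P_a$ be the law of $f(Y(m))$ given $\sigma=a$. Given $\sigma=a$, the variable $Y(\mathcal Lm)$ is a fixed shift of a compound Poisson variable with intensity $d\sum_{a'}T_{aa'}P_{a'}$. A compound Poisson law determines its intensity away from zero, and these intensities all have mass $d$. If $Y(\mathcal Lm)$ were independent of $\sigma$, they would therefore coincide. Since $T$ is invertible, the $P_a$ would coincide. Since $\hat T$ is invertible, $f$ is injective, so $Y(m)$ would be independent of $\sigma$. This proves the claim.

The vector $m_{\tau+j}$ lies in a fixed compact set that excludes zero. By continuity and compactness, finitely many bounded Lipschitz functions suffice to separate some two conditional laws, by a uniform margin, at every point of this set. Apply Theorem 3.3 to these functions. ∎

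### 9.3 Proofs of Theorem 3.5 and Corollary 3.6

For the true model with $d\theta^2>1$, we have $\lambda=d\theta^2$, $\beta=\sqrt\lambda$ and $\nu_0=1$. For (5), we have $\lambda=\sqrt d\,\theta>1$, $\beta=1$ and $\nu_0=1/2$. In both cases (3) holds.

It remains to treat the true model with $d\theta^2<1$. Now $K=\{1\}$, so (14) gives $\|M^\ell\|\prec(d\theta^2)^{\ell/2}$. If $\|x\|\le n^{-3/4}$, then $\|x\|_\infty\le n^{-1/4}$. For small $\kappa$ and large $n$, (12) then gives $\|\Phi^\ell x\|\le\|x\|/2$, and $\|\Phi^jx\|\le n^{1/8}\|x\|$ for all $j\le\ell$. With probability tending to one, $\|x^0\|\le n^{-3/4}$. Iterating over blocks gives $x^t\to0$ and $\sup_t\|x^t\|_\infty\le n^{-1/8}$. ∎

## 10 Conclusion

We have shown that BP from a small random start detects communities throughout the Kesten–Stigum regime of the general sparse block model, even without the true parameters. Its escape from the uninformative fixed point is described by density evolution with a Gaussian seed.

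Two questions remain. The first is the behavior of $Y(m)$ as $|m|\to\infty$, which bears on the final accuracy of BP and may depend on the direction of $Z$. The second is whether the results extend to asynchronous updates and to initial perturbations of constant size. With the true parameters, such a perturbation lets the noise saturate before the signal, so a different argument is needed.

## Appendix A. Proofs of the preliminary lemmas

### A.1 Proof of Lemma 6.2

Fix two labeled rooted trees with $v\le n^{3/8}$ vertices in total. Let $v'$ of these lie at depth less than the radius. We compute the probability that the balls around vertices 1 and 2 are disjoint copies of these trees.

Up to symmetries, there are $n^{v-2}(1+O(v^2/n))$ placements. Each vertex contributes its $\pi$-probability, and each edge contributes $W_{aa'}/n$. Because all expected degrees equal $d$, the required non-edges contribute $\exp(-dv'+O(v^2/n))$. The result is $1+O(v^2/n)$ times the probability of this pair under two independent Galton–Watson trees.

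The two random trees have expected size $O(n^{1/8})$, so they exceed $n^{3/8}$ vertices with probability $O(n^{-1/4})$. The total variation distance between the pair of balls and the pair of trees is therefore $O(n^{-1/4})$.

Truncate $F$ at $Qn^{1/24}$. This changes its tree expectation by at most $Qn^{-1/24}$. The empirical average of the truncated function deviates from its tree expectation by $O(Q^2n^{1/12-1/4})$ in mean square. Markov's inequality completes the proof. ∎

### A.2 Proof of Lemma 6.3

On the tree, the root entry of $A^j\chi_k$ is $X_k^j=\sum_{v\text{ at depth }j}\phi_k(\sigma_v)$. The increments $X_k^{j+1}-\mu_kX_k^j$ are martingale differences. By the Poisson variance formula and the stationarity of $\pi$, their covariances are $\delta_{kk'}d^{j+1}$. Hence

$$
\mathbb E\,\phi_k(\sigma)X_{k'}^j=\delta_{kk'}\mu_k^j,\qquad \mathbb E\,X_k^jX_{k'}^j=\delta_{kk'}\sum_{i=0}^jd^i\mu_k^{2(j-i)} .
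$$

Summing a function of a child's subtree over the edges entering the root multiplies its expectation by $d$. This identifies the tree expectations of all quantities in (8) and (9).

Apply Lemma 6.2 to these $O(\log n)$ functions. We may take $Q=n^{O(\kappa_0)}$, by Theorem 6.1(1) and because generation $j$ of the tree has $L^p$ norm $O(d^j)$ for each fixed $p$. For small $\kappa_0$, the errors are $O(n^{-c_0})$. ∎

### A.3 Proof of Lemma 6.4

We use a standard closure argument for sparse random graphs. First, with probability tending to one, every subgraph with $v\le nD^{-\ell}$ vertices has at most $(1+\frac1{5\ell})v$ edges. To see this, put $j=\lfloor(1+\frac1{5\ell})v\rfloor+1$. The expected number of subgraphs with $v$ vertices and $j$ edges is at most

$$
(en/v)^v(Cv/n)^j\le\big(eC^2D^{-1/5}\big)^v\le2^{-v}
$$

when $D$ is large. For each fixed $v$ it is also $O(1/n)$, because $j>v$. The sum over $v$ therefore tends to zero.

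Now let $X$ be nonempty, and start with the edgeless graph $\Gamma$ on $X$. Suppose a walk as in the lemma uses an edge outside $\Gamma$. Follow it from the first such edge until it reaches a vertex of $\Gamma$ or repeats a vertex, and add this segment to $\Gamma$. The walk does not backtrack, so the segment adds exactly one more edge than it adds vertices. It adds at most $2\ell-1$ vertices.

After $2|X|$ additions, $\Gamma$ would have at most $4\ell|X|$ vertices and $|X|$ more edges than vertices. This contradicts the first paragraph. The process therefore stops earlier, and at that point $\Gamma$ contains all the walks in question. ∎

### A.4 Proof of Lemma 6.5

Let $\bar A=A+\chi_1\Lambda_1$, and expand $\bar A^t$ into $2^t$ words. Each interior factor of a word is a scalar $\Lambda_1A^j\chi_1$, which is at most $2d^j$ by (8). Theorem 6.1(1) bounds the two outer powers of $A$. Thus $\bar A^t$ has operator norm $\prec(4d)^t$ for both $\|\cdot\|$ and $\|\cdot\|_\infty$. Since $|L|\le d\bar A$ entrywise, this also bounds $L^t$.

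The maps $f$ and $g$ are Lipschitz and $g$ is bounded, so

$$
[\Phi x-\Phi y]\le C\bar A[x-y]. \tag{23}
$$

Iterating proves (10), and telescoping gives (13).

For $z,x\in H$ we have

$$
[f(z+x)-f(z)-f(x)]+|g(z+x)-g(z)-g(x)|\le C[z][x].
$$

If both arguments have norm at most one, this follows from the bound on second derivatives. If exactly one does, it follows from the Lipschitz bound. Otherwise it follows from boundedness. Consequently $E^j=\Phi^j(z+x)-\Phi^jz-\Phi^jx$ satisfies

$$
[E^{j+1}]\le C\bar A\big([E^j]+[\Phi^jz][\Phi^jx]\big).
$$

Iterate, and bound the two factors in the last term using (23). This proves (11).

Similarly, $E^j=\Phi^jz-M^jz$ satisfies $|E^{j+1}|\le C\bar A(|E^j|+|M^jz|^2)$, which proves (12). ∎

## Appendix B. Proofs for the spectral phase

### B.1 Proof of Lemma 7.1

For $k\in K$ we have $|\mu_k|>\sqrt d$. Summing the increments in (8), and using (16) for the functionals, gives

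$$
\|A^j\chi_k-\mu_k^ju_k\|+\|\Lambda_kA^j-\mu_k^jv_k\|\le Cd^{j/2}\qquad(0\le j\le\ell). \tag{24}
$$

In particular, $u_k$ and $v_k$ are bounded. The formulas for $v_ku_{k'}$ and $v_k\chi_{k'}$ follow from (8).

Let $\|x\|=1$. Choose coefficients $b_k=v_kx+O(n^{-c_0})$ so that $x'=x-\sum_{k\in K}b_k\chi_k$ is annihilated by every $v_k$. By (16), Theorem 6.1(2) applies to the edge entries of $x'$ with $j=\ell-1$. One more multiplication by $A$ costs a factor $\prec1$. Hence $\|A^\ell x'\|\prec d^{\ell/2}$. Since $d^\ell n^{-c_0}\le1$, this proves the first bound in (14).

For the second bound, put $\eta_j=\Lambda_1L^jx$. Then

$$
L^tx=A^tx-d\sum_{j<t}\eta_jA^{t-1-j}\chi_1. \tag{25}
$$

Apply $\Lambda_1$, and use (8) together with the crude bound $|\eta_j|\prec D^j$. For small $\kappa$ and $t\le\ell$, we obtain

$$
\sum_{j\le t}d^{t-j}\eta_j=\Lambda_1A^tx+O(1)=d^tv_1x+O(d^{t/2}), \tag{26}
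$$

where the last step uses (24). Subtracting $d$ times the same identity at $t-1$ shows that $\eta_t=O(d^{t/2})$. By (24) and (26),

$$
d\sum_{j<\ell}\eta_jA^{\ell-1-j}\chi_1=d\Big(\sum_{j<\ell}d^{\ell-1-j}\eta_j\Big)u_1+O(\ell d^{\ell/2})=d^\ell u_1v_1x+O(\ell d^{\ell/2}).
$$

In (25) this cancels the term $k=1$ of the expansion of $A^\ell$. ∎

### B.2 Proof of Lemma 7.2

Take a block length $\ell'\sim\kappa'\log n$ with $\ell'\le\ell$. Split each power into a bounded number of blocks of length $\ell'$ and a shorter remainder. The remainder costs a factor $n^{O(\kappa')}$. This is harmless because $\kappa'$ can be arbitrarily small.

For part 1, (14) shows that $M^{\ell'}$ has norm $\prec\lambda^{\ell'}$. It is also the sum of an operator of bounded rank and one of norm $\prec\beta^{\ell'}$. Multiplying these decompositions gives both claims, since the dimension is $O(n)$.

For part 2, every $b'=A^jb$ with $j\le\ell$ has $\prec nd^{-\ell}$ nonzero entries. By Cauchy–Schwarz,

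$$
|\Lambda_kA^{\ell'}b'|\prec d^{\ell'}\cdot\frac1n\sum_i|b'_i|\prec d^{\ell'-\ell/2}\|b'\|\le d^{\ell'/2}\|b'\|.
$$

The first bound in (14) now gives $\|A^{\ell'}b'\|\prec d^{\ell'/2}\|b'\|$. Multiply over the blocks. ∎

## Appendix C. Proof of Lemma 8.3

In this appendix constants may depend on $p$, and $\|\cdot\|_p$ denotes the $L^p$ norm on the tree.

**One step.** Let $Y,Y'$ be two tree variables. Put $\Delta=Y-Y'$, $\Delta^+=\mathcal BY-\mathcal BY'$ and $\epsilon=\|Y\|_4+\|Y'\|_4$. A bar denotes conditional expectation given the root label.

Both $f(Y)-f(Y')$ and $g(Y)-g(Y')$ equal $\hat T\Delta$ up to an error of $L^2$ norm at most $C\epsilon\|\Delta\|_4$. The mean and variance formulas for Poisson sums give

$$
|\bar\Delta^+-\mathcal L\bar\Delta|\le C\epsilon\|\Delta\|_4,\qquad
\|\Delta^+-\bar\Delta^+\|_2\le\sqrt d\,\hat\theta\,\|\Delta\|_2+C\epsilon\|\Delta\|_4. \tag{27}
$$

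To control higher moments, let $\xi$ be the difference of two coordinates of $f(Y)-f(Y')$. By (6), $|\xi|\le\operatorname{osc}\Delta$. Given the root label, the $p$-th moment of $\sum_v\xi_v$ is a sum over partitions of $[p]$. A part of size $j$ contributes $d$ times the conditional $j$-th moment of one summand.

The partition with one part has average $d\,\mathbb E\xi^p$. All other partitions contribute at most $C\|\Delta\|_{p-1}^p$. Summing over pairs of coordinates and including the field, we get

$$
\|\operatorname{osc}\Delta^+\|_p\le(\hat q^2d)^{1/p}\|\operatorname{osc}\Delta\|_p+C\|\Delta\|_{p-1}.
$$

Take $p\ge4$ so large that $(\hat q^2d)^{1/p}<\gamma$. Interpolating $L^{p-1}$ between $L^2$ and $L^p$, and using Young's inequality, gives

$$
\|\operatorname{osc}\Delta^+\|_p\le\gamma\|\operatorname{osc}\Delta\|_p+C\|\Delta\|_2 .
$$

Define $\mathsf n(\Delta)=\|\Delta-\bar\Delta\|_2+\eta\|\operatorname{osc}\Delta\|_p$, a norm equivalent to $\|\Delta\|_p$. Since $\sqrt d\,\hat\theta<\gamma$, a sufficiently small fixed $\eta>0$ gives

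$$
\mathsf n(\Delta^+)\le(\gamma+C\epsilon)\,\mathsf n(\Delta)+C|\bar\Delta|. \tag{28}
$$

**Moment bounds.** Fix $t$. For $j\le t$, put $Y_j=\mathcal B^j(\mathcal L^{-t}m)$ and $\zeta_j=\lambda^{j-t}|m|$. We apply (27) and (28) with $Y'=0$, and show by induction that $\mathsf n(Y_j)\le C_1\zeta_j$.

If this holds up to time $j$, summing the first inequality in (27) gives

$$
|\bar Y_j-\mathcal L^{j-t}m|\le CC_1^2\zeta_j^2 .
$$

For small $|m|$ this implies $|\bar Y_j|\le2\zeta_j$. Then (28) gives

$$
\mathsf n(Y_{j+1})\le(\gamma+CC_1\zeta_j)C_1\zeta_j+2C\zeta_j .
$$

Since $\gamma<\lambda$, the induction closes if we choose first $C_1$ large and then $\epsilon_p$ small. This proves the first two bounds of the lemma.

For the third, (27) now gives

$$
\frac{\mathbb E|Y_{j+1}|^2}{\zeta_{j+1}^2}\le1+\frac1{d\theta^2}\cdot\frac{\mathbb E|Y_j|^2}{\zeta_j^2}+C\zeta_j .
$$

The ratio equals one at $j=0$, and iterating proves the bound.

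**Convergence.** Let $\Delta_j=\mathcal B^{j+1}(\mathcal L^{-t-1}m)-Y_j$. Put $a_j=|\bar\Delta_j|/\zeta_j$ and $b_j=\mathsf n(\Delta_j)/\zeta_j$. The moment bounds give $a_0\le C\zeta_0$ and $b_0\le C$. Fix $\omega\in(\gamma/\lambda,1)$. For small $|m|$, (27) and (28) imply

$$
a_{j+1}\le a_j+C\zeta_jb_j,\qquad b_{j+1}\le\omega b_j+Ca_j .
$$

Let $a^*=\max_{j\le t}a_j$. The second inequality gives $b_j\le C(\omega^j+a^*)$. Since $\omega\lambda>1$, the first then gives $a^*\le C|m|(\omega^t+a^*)$. For small $|m|$ we conclude that $a^*+b_t\le C\omega^t$, and so

$$
\big\|\mathcal B^{t+1}(\mathcal L^{-t-1}m)-\mathcal B^t(\mathcal L^{-t}m)\big\|_p\le C|m|\,\omega^t .
$$

Thus (4) converges uniformly on a neighborhood of zero. A fixed power of $\mathcal L^{-1}$ maps any bounded subset of $\mathcal E$ into this neighborhood, and $\mathcal B$ is Lipschitz on $L^2$. The convergence is therefore uniform on bounded sets. Each approximant is continuous in $m$, so the limit is continuous as well. ∎
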